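# Neuron Pruning and Random Features: Paying for Bits Instead of Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach et al. (2020) showed that pruning the neurons of a random two-layer network competes with any model built on $n$ random features, at a width polynomial in the size $C$ of the model's coefficients. We ask whether pruning must pay for the size of these coefficients, or only for their number of bits. Let $\kappa=C/\sqrt\epsilon$, where $\epsilon$ is the squared loss. With uniform output weights, the optimal dependence on $\kappa$ is $\tilde\Theta(\sqrt\kappa)$. With log-uniform output weights the optimal width is $\tilde\Theta(n^2\log\kappa)$ for large $\kappa$, and no distribution of output weights does better. A polylogarithmic dependence on $C$ and on the accuracy holds for every convex criterion, including classification and uniform approximation. The upper bounds hold for every distribution of the data and of the hidden weights.

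## 1 Introduction

The strong form of the lottery ticket hypothesis [FC19] asserts that a large random network can be pruned into a good predictor with no training. Malach, Yehudai, Shalev-Shwartz and Shamir [MYSS20] proved it for the pruning of individual weights. For the pruning of whole neurons in a two-layer network, they proved an equivalence with random features.

The two directions of this equivalence concern different models. A pruned network is trivially a linear combination of its random features. In the other direction, a combination of $n$ features with coefficients in $[-C,C]$ is matched by pruning at width about $n^5C^4/\epsilon^4$. Pruning is therefore placed somewhere between linear predictors of *small norm* and linear predictors of *small dimension*. These are the two classical regimes of linear learning, and they can be exponentially far apart. To which one does pruning belong?

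We show that the answer depends on the distribution of the output weights. Put $\kappa=C/\sqrt\epsilon$. For constant confidence, our bounds on the width are:

| Output weights | Sufficient | Necessary in the worst case |
|---|---|---|
| Uniform, as in [MYSS20] | $\tilde O(n^2\sqrt\kappa)$ | $\tilde\Omega(n^{5/4}\sqrt\kappa)$ |
| Log-uniform | $O(n^2\log\kappa\cdot\log(n\log\kappa))$ | $\Omega(n^2\log\kappa)$, for every distribution, when $\kappa\ge n^{10}$ |

With uniform output weights, pruning pays polynomially for the norm, with exponent exactly $1/2$. With log-uniform output weights it pays only for the number of bits. In that case it is as expressive as training the last layer, even when the trained coefficients are exponentially large. The quadratic dependence on $n$ comes from the birthday paradox and cannot be avoided.

We also prove a version that does not depend on the loss. If random features reach a convex set of functions, then a pruned network of width $\mathrm{poly}(n,\log(C/\eta))$ comes uniformly within $\eta$ of that set.

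### 1.1 Related Work

**Neuron pruning.** The closest result is Theorem 3.2 of [MYSS20]. Replacing its proof by Maurey's sampling argument [Pis81] gives width $O(n^2\kappa^2)$, and we know of no better general bound. Williams et al. [WPR+24] prove universal approximation by neuron masks. Ye, Wu and Liu [YWL20] compress a given network to logarithmically many neurons, but allow those neurons to be reweighted. Ferré et al. [FGMN26] show that approximating one ReLU by neuron pruning needs width $\Omega(1/\epsilon)$. Our Theorem 3.1 shows that, with log-uniform output weights, any polynomial barrier of this kind must already be a barrier for the random features themselves.

**Logarithmic over-parameterization.** For weight pruning, Orseau, Hutter and Rivasplata [OHR20] introduced log-uniform ("hyperbolic") weights and used them to build each target weight digit by digit. We borrow both ideas. Pensia et al. [PRN+20] showed that uniform weights are as good, using Lueker's subset sum theorem [Lue98]. For neuron pruning we find an exponential gap between the two distributions. Multidimensional subset sum theorems [BCC+22, CDN23] treat particular distributions in finite dimension. Our features are arbitrary random vectors in an infinite-dimensional space, and no feature need appear twice, even approximately.

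**Dimension and margin.** The two regimes are studied in [BES02, KMS20], and exponential separations appear in [She08]. Random features go back to Rahimi and Recht [RR08].

**Techniques.** The scaling in Lemma A.1 is a regularized relative of Tyler's estimator [Tyl87] and Forster's transform [For02]. It is closest to the leverage-score reweighting of Cohen et al. [CLM+15]. Ridge leverage scores were applied to random features by Bach [Bac17]. Sampling residuals repeatedly is the idea of Halton's sequential Monte Carlo [Hal62]. The proof of Theorem 3.1 is in the spirit of iterative absorption [KO13].

### 1.2 Notations

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $\sigma$ be continuous with $|\sigma|\le1$ on $[-1,1]$. The $L$-Lipschitz setting of [MYSS20] reduces to this one after multiplying $C$ by $2L$. We write $\phi_w(x)=\sigma(\langle w,x\rangle)$. Hidden weights are drawn from an arbitrary distribution $\mu$ on the unit ball. For a distribution $D$ on $\mathcal X\times[-1,1]$, let $L_D(f)=\mathbb E(f(x)-y)^2$.

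A random network of width $k$ has i.i.d. hidden weights $w_i\sim\mu$ and, independently, i.i.d. output weights $u_i$. A **neuron-subnetwork** is a function $\tilde g=\sum_i b_iu_i\phi_{w_i}$ with $b\in\{0,1\}^k$. As in [MYSS20], we allow one overall output scale $c$.

We write $\mathrm{LU}(T)$ for the law of $\pm2^{-\xi}$, where the sign is uniform and $\xi\sim U([0,T])$. The letter $K$ denotes a sufficiently large absolute constant.

## 2 Matching Random Features by Pruning Neurons

We use the hypothesis of [MYSS20], but only with constant probability.

**Definition 2.1.** The pair $(D,\mu)$ is **$(n,C,\epsilon)$-feasible** if, with probability at least $1/2$ over $w_1,\dots,w_n\sim\mu$, some $a\in[-C,C]^n$ satisfies $L_D(\sum_i a_i\phi_{w_i})\le\epsilon$.

We put $\kappa=C/\sqrt\epsilon$ and assume $\kappa\ge2$, which can be arranged by increasing $C$.

**Theorem 2.2.** *Let $(D,\mu)$ be $(n,C,\epsilon)$-feasible, let $\delta\in(0,1)$, and put $T=\log_2(4\kappa)$. Suppose that one of the following holds:*

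1. *(Uniform) $u_i\sim U([-1,1])$ and $k\ge Kn^2\sqrt\kappa\,\log(nT)\log(2/\delta)$.*
2. *(Log-uniform) $u_i\sim\mathrm{LU}(T)$ and $k\ge Kn^2\,T\log(nT)\log(2/\delta)$.*

*Then there is $c\in(0,C]$, depending only on $n,C,\epsilon$, such that with probability at least $1-\delta$ some neuron-subnetwork satisfies $L_D(c\tilde g)\le2\epsilon$.*

**Remark 2.3.** The proof in [MYSS20] also loses a constant factor in the loss. Theorem 3.1 below removes this factor. Since $c\le C$, the conclusion for $\delta\le1/2$ implies $(k,C,2\epsilon)$-feasibility. So in the log-uniform case both directions of the equivalence concern the same model, and $C$ enters only through its logarithm.

The proof is in Appendix A, and we outline it here. A pruned network can only approximate the coefficients it is asked for, so its rounding errors must be cancelled by other neurons. Those neurons carry different features, which in infinite dimension may be useless for this purpose.

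We first give each feature a natural coefficient size $s(w)\le C$. These sizes are chosen so that the vectors $\psi_w=s(w)\phi_w$ have effective dimension at most $M=64n^2$ at resolution $\sqrt\epsilon$. In the geometry they define, $n$ random features are usually almost orthogonal, because $n$ is below the birthday threshold $\sqrt M$. Large coefficients therefore cannot cancel each other. It follows that the target is close to $\mathbb E[h(w)\psi_w]$ for some $h$ with $|h|=O(n)$.

Next we estimate this expectation with $\tilde O(M)$ neurons. Apart from a negligible part, the error is again of the form $\mathbb E[h'(w)\psi_w]$, where the bound on $h'$ is half the bound on $h$. We repeat this $\log\kappa$ times, with output weights half as large each time.

A log-uniform network has equally many neurons at each scale. In a uniform network, ignoring factors of $n$, we need $ck\gtrsim C$ to reach the largest coefficients and $c/k\lesssim\sqrt\epsilon$ to reach the smallest. Together these give $k\gtrsim\sqrt\kappa$.

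### 2.1 Limitations of Pruning

Both rates in $\kappa$ are optimal up to lower-order logarithmic factors, already for the ReLU. In particular, no bound independent of $C$ is possible. Call a network *successful* if $L_D(c\tilde g)\le2\epsilon$ for some neuron-subnetwork $\tilde g$ and some $c\in\mathbb R$. Here $c$ may depend on the weights.

**Theorem 2.4.** *Let $\sigma(t)=\max\{t,0\}$.*

1. *(Any output weights) Let $n\ge3$, $\epsilon\le1/16$ and $\kappa\ge n^{10}$. There is an $(n,C,\epsilon)$-feasible pair with the following property. For any output weights independent of the hidden weights, a network of width $k\le n^2\ln(\kappa)/40$ is successful with probability at most $\frac12\kappa^{-1/4}\ln\kappa<\frac12$.*
2. *(Uniform output weights) Let $n\ge K$, $\epsilon\le1/n$ and $\kappa\ge2$. There is an $(n,C,\epsilon)$-feasible pair for which a network with $u_i\sim U([-1,1])$ and width*
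$$k\le \frac{n^{5/4}\sqrt\kappa}{K\log^{9/4}(n\kappa)}$$
*is successful with probability at most $1/5$.*

The proof is in Appendix B. In the first construction the features fall into about $n^2$ clusters. Training needs only one collision inside some cluster, whereas pruning needs about $\log\kappa$ neurons in one cluster. In the second construction some features need very large coefficients, while others are too noisy to tolerate anything but very small ones.

## 3 Equivalence Under Any Convex Criterion

The proof of Theorem 2.2 uses the Hilbert structure of the squared loss. The logarithmic dependence on $C$ does not need it.

**Theorem 3.1.** *Let $\mathcal F$ be a convex set of continuous functions on $\mathcal X$, closed in the supremum norm. Suppose that, with probability at least $1/2$ over $w_1,\dots,w_n\sim\mu$, some $a\in[-C,C]^n$ satisfies $\sum_ia_i\phi_{w_i}\in\mathcal F$. Let $\eta\in(0,C]$, $\delta\in(0,1)$ and $T=\lceil\log_2(10nC/\eta)\rceil$. Suppose that $u_i\sim\mathrm{LU}(6T)$ and*
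$$k\ge Kn^9T^7\log(nT)\log(2/\delta).$$
*Then there is $c\in(0,C]$ such that, with probability at least $1-\delta$, there are a neuron-subnetwork $\tilde g$ and $f\in\mathcal F$ with*
$$\sup_{x\in\mathcal X}|c\tilde g(x)-f(x)|\le\eta .$$

For example, $\mathcal F$ can be a sublevel set of a convex $1$-Lipschitz loss, such as the hinge loss. Pruning then matches the loss of the trained model up to an additive $\eta$, however large that loss is. Another choice is a ball in the supremum norm around a target function.

The proof is in Appendix C. It builds a mixture of trained models that share their neurons. Each neuron we keep slightly overshoots the coefficient that the mixture assigns to it. We absorb the excess by adding a small amount of further trained models, each using that neuron together with fresh ones. The fresh neurons overshoot in turn, but the total excess halves in each round.

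### 3.1 Classifying and Fitting Finite Datasets

**Corollary 3.2.** *With log-uniform output weights of a suitable range, each of the following holds with probability at least $1-\delta$.*

1. *(Classification) Suppose that with probability at least $1/2$ there is $a\in[-1,1]^n$ such that $y\sum_ia_i\phi_{w_i}(x)\ge\gamma$ for all examples $(x,y)$, where $y=\pm1$ and $0<\gamma\le1$. At width $\mathrm{poly}(n,\log\frac1\gamma,\log\frac1\delta)$, some neuron-subnetwork classifies every example correctly.*
2. *(Interpolation) Let $(x_j,y_j)_{j\le N}$ be points of $\mathcal X\times[-1,1]$. Suppose the matrix $H_{ij}=\mathbb E\,\phi_w(x_i)\phi_w(x_j)$ has least eigenvalue $\lambda>0$. At width $\mathrm{poly}(N,\frac1\lambda,\log\frac1\eta,\log\frac1\delta)$, some $c\tilde g$ fits every label within $\eta\in(0,1)$. If $\sigma$ is a polynomial of degree $q\ge 1$ and $\mu$ is log-concave, then width $\mathrm{poly}(N,q,\log\frac1\lambda,\log\frac1\eta,\log\frac1\delta)$ suffices.*

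For comparison, Theorem 3.3 of [MYSS20] uses uniform output weights and a width polynomial in both $1/\lambda$ and $1/\eta$. The proof is in Appendix D.

## 4 Discussion/Future Work

For two-layer networks, replacing training of the last layer by pruning costs a factor of about $n$, times the number of bits in the coefficients. This requires output weights that are spread over many scales. With uniform output weights the number of bits is replaced by $\sqrt\kappa$.

Several questions remain. For uniform weights and large $\kappa$, we place the exponent of $n$ only between $5/4$ and $2$. The exponents in Theorem 3.1 have not been optimized. Our lower bounds use specially chosen distributions $\mu$, and standard ones may allow a better dependence on $n$. Finally, our masks are computed from population quantities, and we make no claim about the running time or sample complexity of finding them.

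## Appendix A: Proofs of Section 2

We work in $L^2(D)$, where $\|\phi_w\|\le1$ and $L_D(f)=\|f-y\|^2$. Put $M=64n^2$. Let $G$ be the set of tuples $\mathbf w=(w_1,\dots,w_n)$ for which the coefficients in Definition 2.1 exist. The admissible pairs $(\mathbf w,a)$ form a compact set, so we may fix a Borel choice $a(\mathbf w)$ on $G$.

We begin with the natural coefficient sizes.

**Lemma A.1.** *There are a bounded operator $A\succeq\epsilon I$ and a Borel function $s>0$ such that*
$$A=\epsilon I+M\,\mathbb E\big[s(w)^2\phi_w\otimes\phi_w\big],\qquad s(w)=\min\big\{C,\ \langle\phi_w,A^{-1}\phi_w\rangle^{-1/2}\big\}.$$

*Proof.* Start from $A_0=\epsilon I$. Define $s_j$ from $A_j$ by the second formula, and $A_{j+1}$ from $s_j$ by the first. Both maps preserve order, and $A_1\succeq A_0$. Hence $s_j$ increases pointwise to some $s\le C$. Define $A$ from $s$ by the first formula. Then $\|A-A_{j+1}\|\le M\,\mathbb E[s^2-s_j^2]\to0$. So $A_j^{-1}\to A^{-1}$, and the second formula passes to the limit. ∎

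Define
$$\langle f,g\rangle_*=\langle f,A^{-1}g\rangle,\qquad \psi_w=s(w)\phi_w,\qquad \Psi h=\mathbb E[h(w)\psi_w],\qquad (Rr)(w)=M\langle\psi_w,r\rangle_* .$$
We have $\|r\|_*\le\|r\|/\sqrt\epsilon$. Also $\|\psi_w\|_*\le1$, with equality whenever $s(w)<C$. Applying the formula for $A$ to $A^{-1}r$ gives
$$r=\epsilon A^{-1}r+\Psi(Rr).\tag{1}$$
Pairing (1) with $A^{-1}r$ gives $\|r\|_*^2=\epsilon\|A^{-1}r\|^2+M\,\mathbb E\langle\psi_w,r\rangle_*^2$. Therefore
$$\|\epsilon A^{-1}r\|\le\sqrt\epsilon\,\|r\|_*,\qquad \mathbb E\langle\psi_w,r\rangle_*^2\le\frac{\|r\|_*^2}{M},\qquad \|\Psi h\|_*^2\le\frac{\mathbb E h^2}{M}.\tag{2}$$
The third inequality follows from the second by Cauchy–Schwarz.

Next we show that the target needs no coefficients much larger than the natural ones.

**Lemma A.2.** *There is a function $h_0$ with $|h_0|\le20n$ and $\|\Psi h_0-y\|\le\sqrt\epsilon$.*

*Proof.* Write $\psi_i=\psi_{w_i}$ and $\Gamma_{ij}=\langle\psi_i,\psi_j\rangle_*$. By (2), $\mathbb E[\Gamma_{ij}^2\mid w_i]\le1/M$ for $j\ne i$. By Markov's inequality, the event
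$$G'=G\cap\Big\{\sum_{i\ne j}\Gamma_{ij}^2\le\tfrac14\Big\}$$
has probability $p\ge\frac12-\frac1{16}\ge\frac14$. On $G'$ put $\beta_i=a_i/s(w_i)$ and $f=\sum_i\beta_i\psi_i$. Define
$$h_0(w)=\frac1p\sum_i\mathbb E[\beta_i1_{G'}\mid w_i=w].$$
Then $\Psi h_0=\mathbb E[f\mid G']$, so $\|\Psi h_0-y\|\le\sqrt\epsilon$ by convexity. It remains to bound $h_0$.

Let $Y=\|y\|_*$. On $G'$ we have $\|f\|_*\le Y+1$. For each $i$, either $\Gamma_{ii}=1$ or $|\beta_i|\le1$. The off-diagonal part of $\Gamma$ has operator norm at most $1/2$. Hence $\|f\|_*^2\ge\frac12\|\beta\|_2^2-n$, and so
$$\|\beta\|_2^2\le2n+2(Y+1)^2\quad\text{on }G'.$$
By Jensen and Cauchy–Schwarz, $\mathbb Eh_0^2\le np^{-2}\,\mathbb E[\|\beta\|_2^21_{G'}]\le8n\big(n+(Y+1)^2\big)$. By (2), $\|\Psi h_0\|_*^2\le(Y+2)^2/8$. Thus
$$Y\le1+\|\Psi h_0\|_*\le1+\frac{Y+2}{\sqrt8},$$
which gives $Y\le3$. Consequently $\|f\|_*\le4$ and $\|\beta\|_2\le6\sqrt n$ on $G'$.

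If $\Gamma_{ii}=1$, then $\beta_i=\langle\psi_i,f\rangle_*-\sum_{j\ne i}\Gamma_{ij}\beta_j$. Otherwise $|\beta_i|\le1$. In both cases
$$|\beta_i|\le4+6\sqrt n\Big(\sum_{j\ne i}\Gamma_{ij}^2\Big)^{1/2}\quad\text{on }G'.$$
Given $w_i$, the right side has expectation at most $4+6n/\sqrt M\le5$. Hence $|h_0|\le5n/p\le20n$. ∎

We now turn $\Psi h_0$ into a subnetwork. Set
$$J=\lceil\log_2\kappa\rceil,\qquad m=10^5M\ln(MJ),\qquad H_j=20nC\,2^{-j},\qquad\rho_t=20n\,2^{-t}.$$
Note that $H_J\le20n\sqrt\epsilon$.

It is convenient to let the neurons form a Poisson process. We use three standard facts. Restrictions to disjoint sets are independent. Independent thinning gives a Poisson process. Finally, for a finite intensity $\nu$ and a bounded function $F$, the sum $\sum F$ over the points has mean $\int F\,d\nu$, and
$$\mathbb E\Big\|\sum F-\int F\,d\nu\Big\|^2=\int\|F\|^2d\nu,\qquad \mathbb E\,e^{\sum F-\int F d\nu}=\exp\int(e^F-1-F)\,d\nu .$$
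The first identity holds for Hilbert-valued $F$, and the second for real $F$.

**Lemma A.3.** *Let the points $(w,v)$ form a Poisson process of intensity $\mu\otimes\Lambda$, where $\Lambda$ is a finite symmetric measure on $\mathbb R$. Suppose that there are disjoint intervals $I_j\subseteq(0,H_j/m]$, for $0\le j\le J$, with $\int_{I_j}v\,d\Lambda\ge4H_j$. Then with probability at least $0.8$ some subset of the points satisfies $L_D(\sum v\phi_w)\le2\epsilon$.*

*Proof.* **Serving a function.** Suppose we are given a function $h$, together with a level $j(w)\le J$ such that $|h(w)|s(w)\le4H_{j(w)}$ wherever $h(w)\neq0$. To *serve* $h$, consider the points with $vh(w)>0$ and $|v|\in I_{j(w)}$. Keep each of them independently with probability
$$|h(w)|s(w)\Big/\int_{I_{j(w)}}v\,d\Lambda\ \le\ 1 .$$
The sum of $v\phi_w$ over the kept points has mean $\Psi h$. For every $F\ge0$, the intensity $\nu$ of the kept points satisfies
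$$\int v^2F(w)\,d\nu\le\mathbb E\Big[\frac{H_{j(w)}}m|h(w)|s(w)F(w)\Big].\tag{3}$$

Let $\ell(w)=\lceil\log_2(C/s(w))\rceil$, so that
$$H_{t+\ell(w)}\le\rho_ts(w)<2H_{t+\ell(w)}.\tag{4}$$
Starting from Lemma A.2, we construct functions $h_t$ with $|h_t|\le\rho_t$ for $t=0,\dots,J$. Write $h_t=h_t^{\rm now}+h_t^{\rm later}$, where $h_t^{\rm now}$ is the restriction of $h_t$ to the set $\{t+\ell(w)<J\}$.

In round $t<J$ we serve $h_t^{\rm now}$ at level $t+\ell(w)$, and call the resulting sum $g_t$. Different rounds inspect disjoint deterministic regions of the process, and none of them uses level $J$. Each round is therefore fresh given the previous ones.

**One round.** Condition on the past, and put $r_t=\Psi h_t^{\rm now}-g_t$. A kept point contributes $(v/s(w))\psi_w$ to $g_t$. By (3) and (4),
$$\Big|\frac v{s(w)}\Big|\le\frac{\rho_t}m,\qquad\int\Big(\frac v{s(w)}\Big)^2F(w)\,d\nu\le\frac{\rho_t^2}m\,\mathbb EF.\tag{5}$$
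In particular, $\mathbb E\|r_t\|_*^2\le\rho_t^2/m$.

Fix $w'$, and let $X=(Rr_t)(w')/\rho_t$ and $\gamma=M/m$. By (5) and (2), $X$ is a centered Poisson sum whose jumps are at most $\gamma$ in absolute value and whose variance is at most $\gamma$. Since $e^z-1-z\le z^2$ for $|z|\le1$, we get $\mathbb Ee^{\pm\theta X}\le e^{\theta^2\gamma}$ for $\theta=1/(8\gamma)$. Hence
$$\mathbb E(|X|-\tfrac14)_+\le\frac2\theta e^{\theta^2\gamma-\theta/4}=16\gamma\,e^{-1/(64\gamma)}.\tag{6}$$

Let $h'$ be the function $Rr_t$ clipped to $[-\rho_t/4,\rho_t/4]$, and let $r_t'=\Psi(Rr_t-h')$. Then $\|r_t'\|_*\le\mathbb E_{w'}|Rr_t-h'|$. Say that the round *fails* if $\|r_t'\|_*>\rho_t/(16M)$. By (6), Fubini and Markov, this has probability at most $256M\gamma e^{-1/(64\gamma)}\le0.1/J$. If the round fails, put $h_{t+1}=0$. Otherwise put $h_{t+1}=h'+Rr_t'$, so that
$$|h_{t+1}|\le\rho_t/4+\rho_t/16\le\rho_{t+1}.$$
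In the latter case, applying (1) to $r_t$ and then to $r_t'$ gives
$$r_t=\epsilon A^{-1}(r_t+r_t')+\Psi h_{t+1}.\tag{7}$$

**The last round.** Let $h^{\rm later}=\sum_{t\le J}h_t^{\rm later}$, and note that $h_J^{\rm later}=h_J$. By (4), $|h^{\rm later}|s\le\sum_{j\ge J}2H_j=4H_J$. Serve $h^{\rm later}$ at level $J$. Call the resulting sum $g_J$, and put $r_J=\Psi h^{\rm later}-g_J$. By (3),
$$\mathbb E\|r_J\|^2\le4H_J^2/m\le1600n^2\epsilon/m.$$

**The total error.** The function $g=\sum_{t\le J}g_t$ uses each point at most once. If no round fails, then (7) telescopes to
$$\Psi h_0-g=r_J+\sum_{t<J}\epsilon A^{-1}(r_t+r_t').$$
In that case $\sum_t\|r_t'\|_*\le40n/(16M)\le0.04$. So (2) gives $\|\Psi h_0-g\|\le(Z+0.04)\sqrt\epsilon$, where
$$Z=\frac{\|r_J\|}{\sqrt\epsilon}+\sum_{t<J}\|r_t\|_*,\qquad\mathbb EZ\le\frac{80n}{\sqrt m}\le0.032 .$$
With probability at least $0.8$, no round fails and $Z\le0.32$. Then $\|g-y\|\le1.36\sqrt\epsilon$, and so $L_D(g)\le2\epsilon$. ∎

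**Proof of Theorem 2.2.** Take an infinite i.i.d. sequence of neurons and an independent variable $N\sim\mathrm{Poisson}(k_0/10)$. The points $(w_i,cu_i)_{i\le N}$ form a Poisson process, in which $\Lambda$ is $k_0/10$ times the law of $cu$. Also $\mathbb P(N>k_0)\le0.1$. If Lemma A.3 applies, a network of width $\lceil k_0\rceil$ therefore contains the required subnetwork with probability at least $0.7$. Using $\lceil\log_2(1/\delta)\rceil$ disjoint blocks raises this to $1-\delta$. Since $m=O(n^2\log(nT))$, it remains to choose $c$, $k_0$ and the intervals.

*Uniform weights.* Let $\tau_j=\sqrt{H_jH_J}/m$ and $I_j=(\tau_{j+1},\tau_j]$. Take $c=\tau_0$ and $k_0=320\,m\,2^{J/2}=O(m\sqrt\kappa)$. Then $\tau_j\le H_j/m$ for $j\le J$. On $[-c,c]$ the measure $\Lambda$ has density $k_0/(20c)=16m^2/H_J$. Therefore
$$\int_{I_j}v\,d\Lambda=\frac{8m^2}{H_J}(\tau_j^2-\tau_{j+1}^2)=4H_j.$$

*Log-uniform weights.* Take $c=H_0/m$, $I_j=(H_j/(2m),H_j/m]$ and $k_0=160\,mT$. Since $T\ge J+1$, we have $\Lambda(I_j)=k_0/(20T)=8m$. Therefore $\int_{I_j}v\,d\Lambda\ge4H_j$.

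In both cases $c\le20nC/m\le C$. ∎

## Appendix B: Proofs of Section 2.1

Throughout, $g=c\tilde g$ and $v_i=cb_iu_i$.

**Proof of Theorem 2.4(1).** Let $N=\lfloor n(n-1)/4\rfloor$, so that $n^2/10\le N\le n^2/4$. Work in the space with orthonormal basis $e_0,\dots,e_N$. The example $(e_0,4\sqrt\epsilon)$ has probability $1/2$. For each $j\ge1$, the example $(e_j,0)$ has probability $1/(2N)$. The hidden weights are
$$w=\xi e_Z+\frac8\kappa\,\zeta e_0,$$
where $Z\sim U([N])$, $\xi\sim U([\frac14,\frac12])$ and $\zeta\sim U(\{0,1\})$ are independent. We call $Z$ the cluster of $w$. All inner products with the data are nonnegative, so the ReLU acts as the identity.

*Feasibility.* Suppose that $w_i$ and $w_j$ share a cluster, with $\zeta_i=1$ and $\zeta_j=0$. Then $a_i=C/2$ and $a_j=-a_i\xi_i/\xi_j$ lie in $[-C,C]$ and give zero loss. Each unordered pair shares a cluster and has different values of $\zeta$ with probability $1/(2N)$. These events are pairwise independent, and their expected number is at least $1$. By the second moment inequality, one of them occurs with probability at least $1/2$.

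*Pruning.* Condition on $u$, and suppose that $L_D(g)\le2\epsilon$. Then $g(e_0)\ge2\sqrt\epsilon$, so $\max_i|v_i|\ge C/(4k)$. Also $|g(e_j)|\le2\sqrt{N\epsilon}\le n\sqrt\epsilon$ for every $j\ge1$. Let $S$ be the set of kept neurons in the cluster of a neuron that maximizes $|v_i|$. Then $\max_{i\in S}|u_i|>0$, and
$$\Big|\sum_{i\in S}u_i\xi_i\Big|\le\frac{4kn}\kappa\max_{i\in S}|u_i|.$$
Each $\xi_i$ has density at most $4$. So for a fixed such $S$, this inequality has probability at most $32kn/\kappa$, independently of the clusters. The expected number of sets contained in a single cluster is at most $N(1+1/N)^k$. Since $k\le\frac14N\ln\kappa$, the probability of success is at most
$$\frac{32knN}\kappa\,e^{k/N}\le\frac{n^5\ln\kappa}{2\kappa^{3/4}}\le\frac{\ln\kappa}{2\kappa^{1/4}}.$$
The last expression is below $1/2$ for $\kappa\ge3^{10}$. ∎

**Proof of Theorem 2.4(2).** Let $q$ be the least even integer with $2^q\ge10n^{5/2}\kappa$, and let $d=2q=O(\log(n\kappa))$. Work in $\mathbb Re_0\oplus\mathbb R^d$.

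With probability $1/2$ the example is $(e_0,4\sqrt\epsilon)$. Otherwise it is $(z/\sqrt d,\,y_B)$, where $z$ is uniform on $\{\pm1\}^d$ and $y_B=\sqrt{n\epsilon}/7$.

A hidden weight is equally likely to be of type A or type B. A weight of type A equals $\frac{16}{n\kappa}e_0$. A weight of type B equals $\theta/\sqrt q$, where $\theta$ is uniform among the vectors in $\{0,\pm1\}^d$ with exactly $q$ nonzero entries.

Let $X_q$ be a sum of $q$ independent signs. Consider a type B feature on the cube. For fixed $z$, and also for fixed $\theta$, it is distributed as $\sigma(X_q)/\sqrt{qd}$. Its second moment is $1/(2d)$. Since $\mathbb E|X_q|\ge\sqrt{q/3}$, its mean $\bar\phi$ satisfies $(12d)^{-1/2}\le\bar\phi\le d^{-1/2}$.

*Feasibility.* With probability at least $3/4$, the numbers $n_A,n_B$ of features of the two types are both at least $n/4$. Give each type A feature the coefficient $nC/(4n_A)\le C$. This fits $e_0$ exactly. Give each type B feature the coefficient $y_B/(\bar\phi n_B)\le2\sqrt{d\epsilon/n}$, which is at most $C$ because $n\ge K$. Given the types, the expected loss is at most $\frac12\cdot6y_B^2/n_B\le\epsilon/4$. So the loss is at most $\epsilon$ with overall probability at least $9/16$.

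*Pruning.* Suppose that $L_D(g)\le2\epsilon$. From $g(e_0)\ge2\sqrt\epsilon$ we get
$$|c|\ge\frac{nC}{8k}.\tag{8}$$
On the cube, $\mathbb E_z(g-y_B)^2\le4\epsilon$. Comparing means, and using $y_B\ge4\sqrt\epsilon$, we get
$$\sum_{i\text{ of type B}}|v_i|\ge h:=\frac{\sqrt{dn\epsilon}}{14}.\tag{9}$$

For even $t$ we have $\sigma(t+2)-2\sigma(t)+\sigma(t-2)=2\cdot1_{t=0}$. Averaging first over two of the signs therefore gives
$$\Big|\mathbb E\Big[\sigma(z_1+\dots+z_q)\prod_{j\le q}z_j\Big]\Big|=\tfrac12\,\mathbb P(X_{q-2}=0)\ge\frac1{4\sqrt q}.$$
So a type B feature has a Fourier coefficient of absolute value at least $1/(2d^{3/2})$ at the support of $\theta$. Its coefficient at every other set of size $q$ is zero.

The supports of the type B neurons are distinct except with probability $k^2/\binom{2q}q\le k^22^{-q}\le0.1$. When they are distinct, Parseval's identity gives
$$\sum_{i\text{ of type B}}v_i^2\le16d^3\epsilon .$$
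Put $\tau=32d^3\epsilon/h$. The terms with $|v_i|>\tau$ contribute at most $h/2$ to (9). Hence at least $h/(2\tau)$ kept neurons have $|v_i|\le\tau$. By (8), each of them has $|u_i|\le8k\tau/(nC)$. The expected number of output weights this small is at most $8k^2\tau/(nC)$. By Markov's inequality, there are $h/(2\tau)$ of them with probability at most
$$\frac{16k^2\tau^2}{nCh}=O\Big(\frac{k^2d^{9/2}}{n^{5/2}\kappa}\Big)\le0.1 .$$
Adding the two probabilities completes the proof. ∎

## Appendix C: Proofs of Section 3

By scaling, assume that $C=1$. As in Appendix A, choose Borel coefficients $a(\mathbf w)$ on a set $G$ with $\mu^n(G)\ge1/2$. Replace by zero every coefficient of absolute value at most $2^{-T}$, and put $f_{\mathbf w}=\sum_ia_i(\mathbf w)\phi_{w_i}$. Then $\|f_{\mathbf w}\|_\infty\le n$. Every convex combination of the functions $f_{\mathbf w}$, $\mathbf w\in G$, lies within $n2^{-T}$ of $\mathcal F$.

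The *class* of a nonzero coefficient $a_i$ is the unique $s\in\{\pm2^{-j}:0\le j<T\}$ with $a_i/s\in(\frac12,1]$. We first discard the tuples in which some feature has a coefficient that is rare for it. Put $p=1/(8nT)$.

**Lemma C.1.** *There are a Borel set $G'\subseteq G$ with $\mu^n(G')\ge1/4$ and Borel functions $s_1,\dots,s_n$, whose values are classes or zero, such that:*

1. *For all $\mathbf w\in G'$ and all $i$, we have $|a_i(\mathbf w)|\le|s_i(w_i)|$.*
2. *If $s_i(w)\ne0$, then $\mathbb P(\mathbf w\in G'\text{ and }a_i\text{ has class }s_i(w)\mid w_i=w)\ge p$.*

*Proof.* For a position $i$, a class $s$ and a point $w$, the *section* $(i,s,w)$ consists of the remaining tuples in which $w_i=w$ and $a_i$ has class $s$. Cycle infinitely often through the $2nT$ pairs $(i,s)$. At each visit, delete every section $(i,s,w)$ whose conditional probability given $w_i=w$ is less than $p$.

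A deleted section stays empty. So by Fubini, each pair $(i,s)$ removes measure at most $p$ in total. The set $G'$ of tuples that are never deleted has measure at least $\frac12-2nTp=\frac14$. By continuity from above, each section of $G'$ is either empty or has conditional probability at least $p$.

Let $s_i(w)$ be the class of largest absolute value whose section has probability at least $p$, preferring the positive class in a tie. If there is no such class, let $s_i(w)=0$. Both properties follow. ∎

**Proof of Theorem 3.1.** Let $\zeta=p^2/(768n)$, and let $m=O(n^6T^4\log(nT))$ be an integer with
$$2T(nm+1)^2e^{-m\zeta^2/2}\le0.1 .$$
Put $c=3/(pm)\le1$, and write $v=cu$ for rescaled output weights. A *batch* is an array $(w_{i,l})_{i\le n,\,l\le m}$ of hidden weights.

**Tasks.** A *task* $\alpha$ is either the blank task $0$, or a pair $(i,w)$ with $s_i(w)\ne0$. We attach the following objects to it.

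- For the blank task, all coordinates of $\mathbf w$ are *free*. We put $E_0=G'$, $q_0=1_{G'}$ and $\chi_0=0$.
- For $\alpha=(i,w)$, the $i$-th coordinate is fixed at $w$ and the others are free. The set $E_\alpha$ is the event in Lemma C.1(2). We put $q_\alpha=1_{E_\alpha}a_i/s_i(w)$ and $\chi_\alpha=s_i(w)\phi_w$.

Let $P_\alpha$ denote averaging over independent free coordinates with law $\mu$. Then $Z_\alpha:=P_\alpha q_\alpha\ge p/2$. For a free coordinate $j$ and a point $w'$ with $s_j(w')\ne0$, define
$$h_\alpha(j,w')=\frac1{Z_\alpha}\,P_\alpha\Big[1_{E_\alpha}\frac{a_j}{s_j(w')}\ \Big|\ w_j=w'\Big],$$
where conditioning means fixing that coordinate. In all other cases put $h_\alpha(j,w')=0$. By Lemma C.1(1), $|h_\alpha|\le2/p$.

Given a batch, define $\hat P_\alpha$, $\hat Z_\alpha$ and $\hat h_\alpha$ in the same way, but draw each free coordinate $j$ uniformly from row $j$ of the batch. Suppose that $\hat Z_\alpha>0$. Then $\pi_\alpha=1_{E_\alpha}\hat P_\alpha/\hat Z_\alpha$ is a finitely supported measure on $G'$. Its mass lies in $[1,2]$, and equals $1$ for the blank task. Expanding $f_{\mathbf w}$ coordinate by coordinate gives
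$$\int f_{\mathbf w}\,d\pi_\alpha=\chi_\alpha+\frac1m\sum_{j,l}\hat h_\alpha(j,w_{j,l})\,s_j(w_{j,l})\,\phi_{w_{j,l}}.\tag{10}$$

**The invariant.** Put $\rho=2^{-t}$. After $t$ rounds, the sum of the kept neurons will have the form
$$g_t=\int f_{\mathbf w}\,d\Pi_t+\sum_{\alpha\in\mathcal A_t}r_\alpha\chi_\alpha.\tag{11}$$
Here $\Pi_t$ is a finitely supported positive measure on $G'$, of mass $1-\Delta_t$ with $\Delta_t\in[\rho/2,\rho]$. The list $\mathcal A_t$ consists of at most $nm$ non-blank tasks, with $r_\alpha\ge0$ and $\sum_{\alpha\in\mathcal A_t} r_\alpha\le\rho/8$. For $t=0$ this holds with $g_0=0$, $\Pi_0=0$ and $\mathcal A_0$ empty.

Suppose that the invariant holds for some $t<T$. Give the blank task the weight $r_0=\Delta_t-\rho/2\in[0,\rho/2]$. Put $h=\sum_\alpha r_\alpha h_\alpha$, summing over $\mathcal A_t\cup\{0\}$. This function is determined by the past, and $|h|\le2\rho/p$.

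**Selecting a batch.** For $s=s_j(w)\ne0$, define the interval
$$I(j,w)=\frac sm\Big(h(j,w)+\Big[\frac\rho{64n},\frac\rho{32n}\Big]\Big).$$
It has length $|s|\rho/(64nm)$, and its points satisfy $|v|\le3|s|\rho/(pm)\le c$. We have $|s|\rho\ge4\cdot2^{-2T}$. Also $2^{4T}\ge1536n^2T$, because $2^T\ge10n$. These two bounds show that at least half of the interval lies in $\{|v|\ge c2^{-6T}\}$. On that part, the density of $v$ is $1/(12T|v|\ln2)\ge pm/(36T|s|\rho)$. Hence
$$\mathbb P(v\in I(j,w))\ge p_0:=\frac p{4608\,nT}.$$

To fill a slot in row $j$, inspect unused neurons $(w,v)$ one at a time until one is accepted.

- If $s_j(w)\neq0$ and $v\in I(j,w)$, accept with probability $p_0/\mathbb P(v\in I(j,w))$, and keep the neuron if it is accepted.
- If $s_j(w)=0$, accept with probability $p_0$. The neuron then fills the slot, but is pruned.

All neurons that are not accepted are pruned. For every $w$, the probability of acceptance is exactly $p_0$. So, given the past, the entries of the batch are i.i.d. with law $\mu$.

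**Concentration.** Consider the average of a $[-1,1]$-valued function over a product of independent samples of size $m$. It differs from its mean by more than $\zeta$ with probability at most $2e^{-m\zeta^2/2}$ [Hoe63]. Indeed, the product splits into cyclic diagonals of $m$ independent tuples each, and Jensen's inequality reduces the exponential moment to that of a single diagonal.

Apply this to each $\hat Z_\alpha$. Apply it also to the numerator of each $\hat h_\alpha(j,w_{j,l})$, after conditioning on row $j$. There are at most $(nm+1)^2$ such quantities. Except with probability $0.1/T$, all of them are within $\zeta$ of their population values. In that case $\hat Z_\alpha\ge p/4$, and on the batch
$$|\hat h_\alpha-h_\alpha|\le\frac{4\zeta}p+\frac{8\zeta}{p^2}\le\frac1{64n}.$$
Thus $\hat h=\sum_\alpha r_\alpha\hat h_\alpha$ satisfies $|\hat h-h|\le\rho/(64n)$ on the batch.

**The update.** Put $\Pi_{t+1}=\Pi_t+\sum_\alpha r_\alpha\pi_\alpha$, again summing over $\mathcal A_t\cup\{0\}$. Then
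$$\Delta_{t+1}=\frac\rho2-\sum_{\alpha\in\mathcal A_t}r_\alpha\,\mathrm{mass}(\pi_\alpha)\in\Big[\frac\rho4,\frac\rho2\Big].$$
Let $\mathcal A_{t+1}$ contain one task $(j,w)$ for each newly kept neuron $(w,v)$ in row $j$, with weight
$$r=\frac v{s_j(w)}-\frac{\hat h(j,w)}m\in\Big[0,\frac{3\rho}{64nm}\Big].$$
These weights sum to at most $\rho/16$. By (10), adding the new neurons to $g_t$ gives (11) at time $t+1$. So the invariant is preserved.

**Conclusion.** After $T$ rounds, complete $\Pi_T$ to a probability measure by placing the missing mass on any point of $G'$. By (11), $g_T$ is within $n2^{-T}+2^{-T}/8$ of a convex combination of the functions $f_{\mathbf w}$. Its distance from $\mathcal F$ is therefore at most $3n2^{-T}\le\eta$.

The expected number of inspected neurons is at most $Tnm/p_0=O(n^9T^7\log(nT))$. By Markov's inequality, a network with ten times this width succeeds with probability at least $0.8$. Using $\lceil\log_2(1/\delta)\rceil$ disjoint blocks finishes the proof. ∎

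## Appendix D: Proofs of Section 3.1

**Proof of Corollary 3.2.** For the first part, let $\mathcal F$ consist of the continuous functions with $yf(x)\ge\gamma$ on all examples. Apply Theorem 3.1 with $C=1$ and $\eta=\gamma/2$. The scale $c>0$ does not affect signs.

For the second part, let $\mathcal F$ consist of the continuous functions that interpolate the data. Let $\Phi$ be the $N\times n$ matrix with entries $\Phi_{ji}=\phi_{w_i}(x_j)$, and put $\hat H=\Phi\Phi^\top/n$. Then $\mathbb E\|\hat H-H\|_F^2\le N^2/n$. For $n=\lceil8N^2/\lambda^2\rceil$, we therefore have $\hat H\succeq(\lambda/2)I$ with probability at least $1/2$. On this event $a=\Phi^\top\hat H^{-1}y/n$ interpolates the data, and $|a_i|\le2N/(\lambda n)\le1$. Now apply Theorem 3.1.

If $\sigma$ is a polynomial of degree $q$, take $n=N$ instead. Then $Q=\det\Phi$ is a polynomial of degree at most $r=qN$ in the hidden weights. Expanding both determinants gives $\mathbb EQ^2=N!\det H\ge\lambda^N$. The Carbery–Wright inequality [CW01] states that, under any log-concave law, a polynomial $Q$ of degree at most $r$ satisfies
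$$\mathbb P\big(|Q|\le t\,(\mathbb EQ^2)^{1/2}\big)\le Kr\,t^{1/r}\qquad\text{for all }t>0.$$
Hence $|Q|\ge\lambda^{N/2}(2Kr)^{-r}$ with probability at least $1/2$. By Cramer's rule, the interpolating coefficients are then bounded by $C=N!\,\lambda^{-N/2}(2Kr)^r$. Since $\log C=O\big(N\log\frac1\lambda+qN\log(2qN)\big)$, Theorem 3.1 gives the claim. ∎
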